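\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\FI}{\mathcal{I}}
\newcommand{\FIb}{\overline{\mathcal{I}}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\R}{\mathbb{R}}

\title{Scalar invariance in score-driven factor models:\\ A short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Buccheri, Corsi and Dzuverovic (2024) when the transformation of the factors must preserve the diagonal form of every admissible gain matrix. If it need only preserve that of the true gain matrix, which is the case relevant for identification, the theorem is false for every number of factors above one. We prove that it becomes true when the transformed Fisher information has distinct eigenvalues. Neither version implies that a model with static loadings is identified up to a scalar. When the information varies enough and the gains are distinct, we show that the factor recursion is preserved only by a common scaling, sign changes and relabelling.

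\medskip
\noindent\textbf{Keywords}: Identification, Factor Models, Score-driven Models, Matrix Powers.
\end{abstract}

\section{Introduction}

Latent factors can be given an economic meaning only if the data distinguish them from their linear combinations. This is usually arranged by restricting the loadings; see, e.g., \citet{BaiLi}. In the score-driven models of \citet{CKL} and \citet{Harvey} there is another possibility, since the update involves a power $-\beta$ of the Fisher information, and fractional powers do not transform simply under a change of coordinates. \citet{BCD}, henceforth BCD, proposed to use this fact for identification. Their main result, Theorem 3.1, says that a transformation $T$ of the factors satisfies a certain commutation relation if and only if it is scalar. They assume that the gain matrix $A$, which multiplies the scaled score, is diagonal, and that the information is not block diagonal.

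The main contribution of this paper is a short proof of that theorem, in corrected form. The argument of BCD starts by asserting that $T$ is diagonal because $A$ and $T^{-1}AT^{\beta}$ are. The assertion is valid if $T^{-1}AT^{\beta}$ must be diagonal for \emph{every} admissible $A$. With this reading we prove the whole theorem by computing one entry of a commutator. The assertion is not valid for \emph{one given} $A$, and then the theorem fails as well. We therefore do not prove the theorem in this stronger reading: we give a counterexample, and prove it under the additional condition that the transformed information has distinct eigenvalues. The missing step is supplied by equating $T^{-1}AT^{\beta}$ with its transpose.

A second contribution concerns the passage from commutation to identification. With static loadings and an unrestricted or scalar autoregressive matrix, a parameter count shows that the model is generically not identified up to a scalar. The idea of BCD does work when the information ranges over an open set, as it may with time-varying loadings, and we prove this by a rank-one substitution.

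The closest work is BCD itself, and we know of no other proof or correction of their theorem. Our last step, that a diagonal matrix commuting with an irreducible one is scalar, is standard and is also the idea of their proof; we only dispense with their case distinction and their study of the block structure of a fractional power. \citet{Artemova} identifies a score-driven factor model through an orthogonality constraint on the loadings, while \citet{BD} leave the factors unidentified and prove set-consistency. That time variation in second moments can remove rotational indeterminacy is known from \citet{SF}, and our parameter count follows the rank approach of \citet{Rothenberg}.

Section \ref{sec:model} describes how the model transforms, and Section \ref{sec:scalar} states the theorem and its limits. Section \ref{sec:gen} turns to time-varying information, and Section \ref{sec:concl} sums up. The Appendix contains the proofs.

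\section{Identification in score-driven factor models}
\label{sec:model}

Let $y_t\in\R^n$ depend on $r<n$ factors through
\begin{equation}
y_t=\Lambda f_t+\epsilon_t,\qquad
f_{t+1}=c+A\,\FI_t^{-\beta}\nabla_t+Bf_t,\qquad \beta\in(0,1).
\label{eq:model}
\end{equation}
Here $\nabla_t$ is the gradient in $f_t$ of the conditional log-density of $y_t$. The conditional Fisher information $\FI_t=\mathbb{E}[\nabla_t\nabla_t'\mid\mathcal{F}_{t-1}]$ is assumed positive definite. We write $I_r$ for the identity matrix.

For a non-singular $T\in\R^{r\times r}$, put $\overline{\Lambda}=\Lambda T$, $\overline{f}_t=T^{-1}f_t$, $\overline{c}=T^{-1}c$ and $\overline{B}=T^{-1}BT$. By the chain rule, the new score and information are
\begin{equation}
\overline{\nabla}_t=T'\nabla_t,\qquad \FIb_t=T'\FI_tT.
\label{eq:chain}
\end{equation}

\begin{prop}
\label{prop:exact}
For a constant matrix $\At$, the recursion $\overline{f}_{t+1}=\overline{c}+\At\,\FIb_t^{-\beta}\overline{\nabla}_t+\overline{B}\,\overline{f}_t$ holds almost surely if and only if
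\begin{equation}
A\,\FI_t^{-\beta}=T\At\,(T'\FI_tT)^{-\beta}T'\qquad\text{almost surely}.
\label{eq:exact}
\end{equation}
If $T=qQ$ with $q>0$ and $Q$ orthogonal, this is the case exactly when $\At=q^{2\beta-2}Q'AQ$.
\end{prop}

BCD instead write the transformed update as $\Ab\,\FIb_t^{-\beta}(T^{\beta-1})'\overline{\nabla}_t$, where
\begin{equation}
\Ab=T^{-1}AT^{\beta},
\label{eq:Abar}
\end{equation}
and ask when $\FIb_t^{-\beta}$ and $(T^{\beta-1})'$ commute. Their formula for the update uses the identity $(T\,\FIb_t^{-1}T')^{\beta}=T^{\beta}\,\FIb_t^{-\beta}(T^{\beta})'$, which is not true in general. For $\beta=\frac12$, $\FIb_t=I_2$ and $T=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, the squares of its two sides have lower right entries $1$ and $\frac54$. The commutation question remains well posed, with \eqref{eq:Abar} as a definition, but it must be kept apart from the question of identification.

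We define $X^p=\exp(p\log X)$ for non-singular $X$, taking the arguments of the eigenvalues in $(-\pi,\pi]$. Powers may be complex, and a prime always denotes the plain transpose. We use two textbook facts \citep[Chapter 1]{Higham}: if $f$ is analytic near the spectrum of $X$, then $f(X)$ is a polynomial in $X$; and if $g$ is analytic near the spectrum of $f(X)$, then $g(f(X))=(g\circ f)(X)$. When $p\neq0$ and $f(z)=z^p$ is one-to-one on the spectrum of $X$, we can let $g$ be the local inverse of $f$ near each eigenvalue of $X^p$. This injectivity holds in both cases below, so that:
\begin{itemize}
\item[(P)] If $0<|p|<1$, or if $1<p<2$ and $X$ has real eigenvalues, then $X$ and $X^p$ are polynomials in each other. In particular they commute with the same matrices, and if one is diagonal or symmetric, so is the other.
\end{itemize}

\section{Scalar identification}
\label{sec:scalar}

We fix a date and drop the subscript $t$. The restrictions of BCD are the following.

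\begin{ass}
\label{ass:A}
$A$ is diagonal and non-singular.
\end{ass}

\begin{ass}
\label{ass:I}
There is no non-empty proper subset $J\subset\{1,\dots,r\}$ such that $\FI_{ij}=0$ for all $i\in J$ and $j\notin J$.
\end{ass}

\noindent Assumption \ref{ass:I} says that $\FI$ is not block diagonal in any ordering of the factors. Nothing weaker will do. If such a set $J$ exists, the diagonal matrix $T$ with entries $1$ on $J$ and $2$ elsewhere commutes with $\FIb$ and keeps $\Ab$ diagonal.

\begin{thm}
\label{thm:main}
Let $\beta\in(0,1)$, let $T$ be non-singular, and let Assumption \ref{ass:I} hold. Suppose that either
\begin{itemize}
\item[(i)] $\Ab$ is diagonal for every $A$ satisfying Assumption \ref{ass:A}; or
\item[(ii)] $\Ab$ is diagonal for some $A$ satisfying Assumption \ref{ass:A}, and $\FIb$ has distinct eigenvalues.
\end{itemize}
Then $\FIb^{-\beta}$ commutes with $(T^{\beta-1})'$ if and only if $T=qI_r$ for some real $q\neq0$.
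\end{thm}

\noindent Case (i) is the theorem of BCD in the reading under which their first step is valid. Its hypothesis is equivalent to $T$ being diagonal. Case (ii) places no prior restriction on the shape of $T$ and involves only the true gain matrix. Its eigenvalue condition holds on an open set of full measure among positive definite matrices, but it cannot be omitted.

\begin{prop}
\label{prop:counter}
For every $\beta\in(0,1)$ and $r\geq2$, there exist $A$ and a positive definite $\FI$ satisfying Assumptions \ref{ass:A} and \ref{ass:I}, and a non-diagonal $T$, such that $\Ab=A$ and $\FIb^{-\beta}$ commutes with $(T^{\beta-1})'$. For $r\geq4$, they can be chosen so that neither $\FI$ nor $\FIb$ has a zero entry.
\end{prop}

\noindent The smallest example is
\[
T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
A=\begin{pmatrix}1&0\\0&\beta\end{pmatrix},\quad
\FI=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},
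\]
for which $AT^{\beta}=TA$ and $\FIb=I_2$. Such examples occur in actual models, since any positive definite $\FI$ is the information of a model with standard Gaussian noise and $\Lambda'\Lambda=\FI$.

One might instead impose Assumption \ref{ass:I} on $\FIb$ as well. This restores the theorem for $r=2$, by case (ii), since a non-diagonal symmetric $2\times2$ matrix has distinct eigenvalues. By Proposition \ref{prop:counter} it does not for $r\geq4$. We do not decide this variant for $r=3$.

Let us return to identification. By Proposition \ref{prop:exact}, sign changes and permutations of the factors always preserve the model and both assumptions. If $A$ is scalar, every rotation preserves the recursion and its gain matrix. The next result shows that a continuous indeterminacy is in fact typical. In it the noise is i.i.d.\ with a fixed Gaussian or Student-$t$ law.

\begin{prop}
\label{prop:count}
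Fix $\Lambda_0\in\R^{n\times r}$ of rank $r$, and consider the models \eqref{eq:model} with $\Lambda=\Lambda_0T$, where $T$ is non-singular and $A$ satisfies Assumption \ref{ass:A}. Every pair $(T,A)$ in an open dense set lies on a manifold of pairs, of dimension at least $r$, along which the law of $\{y_t\}$ is constant when $Tc$, $TBT^{-1}$ and $Tf_1$ are held fixed.
\end{prop}

\noindent Scalar transformations account for only one of these dimensions. Assumption \ref{ass:I} and distinctness of the eigenvalues are open conditions, so they do not remove the others. The proposition applies when $B$ is unrestricted, and also when $B$ is scalar, as in the macro-financial application of BCD. It does not apply when $B$ is required to stay diagonal with distinct entries. That restriction by itself forces the columns of a transformation to be multiples of coordinate vectors, whatever the value of $\beta$.

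\section{Generalizations}
\label{sec:gen}

\subsection{Time-varying factor loadings}

Let $\Lambda$ be replaced by a predictable process $\Lambda_t$, and put $\overline{\Lambda}_t=\Lambda_tT$. Equation \eqref{eq:chain} and Proposition \ref{prop:exact} are unchanged. Theorem \ref{thm:main} applies at each date, and gives the corrected form of Theorem 4.2 of BCD. Moreover, one constant matrix $\At$ must now satisfy \eqref{eq:exact} for many values of the information, and this does restrict $T$.

\begin{ass}
\label{ass:support}
For some $t$, the support of the law of $\FI_t$ has non-empty interior in the space of symmetric matrices.
\end{ass}

\begin{thm}
\label{thm:tv}
Let $\beta\in(0,1)$ and let Assumptions \ref{ass:A} and \ref{ass:support} hold. There is a constant $\At$ satisfying \eqref{eq:exact} at every date if and only if $T=qQ$ with $q>0$ and $Q$ orthogonal. If the diagonal entries of $A$ are distinct, this $\At$ is diagonal if and only if $Q$ is a signed permutation matrix.
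\end{thm}

\noindent Among constant linear transformations, the factors are then determined up to one common scale, their signs and their order. Assumption \ref{ass:support} is a condition on the loading process, which we do not verify here for any particular recursion.

\subsection{Nonlinear factor models}

Equation \eqref{eq:chain} holds whenever the conditional density of $y_t$ depends on the factors only through $\Lambda f_t$. Proposition \ref{prop:exact} and Theorems \ref{thm:main} and \ref{thm:tv} use nothing else about the observation equation, so they cover these models too.

\section{Conclusions}
\label{sec:concl}

The commutation theorem of BCD has a proof of a few lines when the diagonal restriction is preserved for all gain matrices. For a single gain matrix it is false, and distinct eigenvalues of the transformed information repair it. Identification is governed by a different relation, Equation \eqref{eq:exact}. With constant information that relation generically leaves at least $r$ free parameters. With sufficiently variable information and distinct gains it leaves one, apart from signs and order.

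\appendix
\bigskip
\begin{center}
{\LARGE\bf Appendix}
\end{center}

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop:exact}}

Multiply the proposed recursion by $T$ and compare it with \eqref{eq:model}. By \eqref{eq:chain}, it holds if and only if $D_t\nabla_t=0$, where $D_t$ is the difference between the two sides of \eqref{eq:exact}. Since $D_t$ is predictable, multiplying by $\nabla_t'$ and taking conditional expectations gives $D_t\FI_t=0$, hence $D_t=0$. The converse is clear. For $T=qQ$ we have $(T'\FI_tT)^{-\beta}=q^{-2\beta}Q'\FI_t^{-\beta}Q$, so \eqref{eq:exact} reads $A=q^{2-2\beta}Q\At Q'$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By transposition and (P), the commutation relation is equivalent to $T\FIb=\FIb T$. This holds if $T$ is scalar. Conversely, assume that it holds. We first show that $T^{\beta-1}$ is diagonal.

In case (i), take $A=I_r$.

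In case (ii), $T$ preserves the eigenspaces of $\FIb$, which are orthogonal lines, so $T$ is symmetric. The equality $\Ab=\Ab'$ then reads $T^{-1}AT^{\beta}=T^{\beta}AT^{-1}$, that is,
\[
AT^{1+\beta}=T^{1+\beta}A.
\]
By (P), $A$ commutes with $T$, so $T^{\beta-1}=A^{-1}\Ab$ is diagonal.

In both cases (P) gives $T=\operatorname{diag}(\tau_1,\dots,\tau_r)$, and
\[
0=(T\FIb-\FIb T)_{ij}=\tau_i\tau_j(\tau_i-\tau_j)\,\FI_{ij}.
\]
Assumption \ref{ass:I}, applied to $J=\{i:\tau_i=\tau_1\}$, yields $T=\tau_1I_r$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Split $\{1,\dots,r\}$ into non-empty sets $U$ and $V$, with indicator vectors $u$ and $v$. Let $w$ be orthogonal to $u$ and $v$, and set
\[
N=uv',\qquad T=I_r+N,\qquad A=\operatorname{diag}(u+\beta v),\qquad \FIb=I_r+ww'.
\]
Since $N^2=0$, we have $T^{p}=I_r+pN$ for every $p$. Since $AN=N$ and $NA=\beta N$, we get $AT^{\beta}=A+\beta N=TA$, so $\Ab=A$. Since $Nw=N'w=0$, the matrix $N'$ commutes with $\FIb$, and so $(T^{\beta-1})'$ commutes with $\FIb^{-\beta}$. The original information is the positive definite matrix
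\[
\FI=(T^{-1})'\,\FIb\,T^{-1}=I_r-uv'-vu'+(u'u)\,vv'+ww'.
\]
For $w=0$ we have $\FI_{ij}=-1$ for all $i\in U$ and $j\in V$, which implies Assumption \ref{ass:I}. For $r\geq4$, let $U$ and $V$ each have at least two elements, and choose $w$ with non-zero entries that sum to zero on each set. After multiplying $w$ by a large constant, neither $\FI$ nor $\FIb$ has a zero entry. \qed

\subsection{Proof of Proposition \ref{prop:count}}

Put $h_t=Tf_t$, so that $y_t=\Lambda_0h_t+\epsilon_t$. Let $\nabla^0(y_t,h_t)$ and $\FI_0$ be the score and information with respect to $h_t$. The function $\nabla^0$ does not depend on $(T,A)$, and $\FI_0$ is a constant positive definite matrix. By \eqref{eq:chain},
\[
h_{t+1}=Tc+F(T,A)\,\nabla^0(y_t,h_t)+TBT^{-1}h_t,\qquad F(T,A)=TA\,(T'\FI_0T)^{-\beta}T'.
\]
With $Tc$, $TBT^{-1}$ and $h_1$ fixed, the law of $\{y_t\}$ thus depends only on $F(T,A)$. Now $F$ is a smooth map from an open subset of $\R^{r^2+r}$ to $\R^{r^2}$. In any non-empty open set, the points where its derivative attains its largest rank form a non-empty open subset. Hence the rank is locally constant on an open dense set. Near each point of that set, the constant rank theorem makes the level set of $F$ a manifold of dimension at least $(r^2+r)-r^2=r$. \qed

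\subsection{Proof of Theorem \ref{thm:tv}}

Sufficiency is part of Proposition \ref{prop:exact}. Conversely, \eqref{eq:exact} forces $\At$ to be non-singular, and inverting it gives
\[
(T'XT)^{\beta}=T'X^{\beta}MT,\qquad M=A^{-1}T\At\,T^{-1},
\]
at $X=\FI_t$, almost surely. By continuity and Assumption \ref{ass:support}, this identity holds on a non-empty open set of positive definite matrices $X$. Both sides are real analytic on the connected cone of such matrices, so it holds on the whole cone. As $\beta>0$, it extends by continuity to positive semidefinite $X$.

Take $X=xx'$ with $\|x\|=1$. Since $(zz')^{\beta}=\|z\|^{2\beta-2}zz'$ for $z\neq0$, we obtain
\[
x'M=\|T'x\|^{2\beta-2}\,x'.
\]
Every unit vector is therefore a left eigenvector of $M$, so $M$ is scalar. As $\beta\neq1$, the norm $\|T'x\|$ equals a constant $q>0$ on the unit sphere, which means that $T=qQ$ with $Q$ orthogonal.

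Finally, $\At=q^{2\beta-2}Q'AQ$ is diagonal if and only if the columns of $Q$ are eigenvectors of $A$. When the diagonal entries of $A$ are distinct, its unit eigenvectors are the coordinate vectors and their negatives. \qed

\end{document}
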